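\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Fourier estimation of spot volatility without phases: The periodogram
determines the volatility and the jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Malliavin--Mancino estimator locates volatility and jumps in time by means
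of the phases of the Fourier coefficients of the price. We ask whether these
phases are necessary, and we show that they are not. For every semimartingale,
the moduli of the coefficients almost surely determine the continuous part of
the quadratic variation, and hence the spot volatility, up to a rotation or a
reflection of the time circle. No integrability, regularity or non-degeneracy
condition is needed.

Among semimartingales without predictable jumps, the moduli also determine all
the jumps, up to one common sign, together with their position relative to the
volatility. For this class we construct a consistent estimator of the quadratic
variation measure, up to the same symmetries, from finitely many moduli.
Examples show that the remaining ambiguities cannot be removed and that
correlations of no fixed order suffice. The proofs rest on a limit theorem for
the nonlinear Bohr means of the Fourier coefficients of an arbitrary
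semimartingale.
\end{abstract}

\section{Introduction}
This paper is about the information left in the Fourier coefficients of a price
process once their phases have been erased. Let $X$ be a semimartingale on
$[-\pi,\pi]$ and let $c_l=\int e^{-\imath lt}\,dX_t$. The estimator of Malliavin
and Mancino \cite{MM02,MM09} is built on the Bohr convolution
\begin{equation}\label{eq:MM}
\frac1{2N+1}\sum_{|l|\le N}c_l\,c_{q-l}\longrightarrow
\int_{-\pi}^{\pi}e^{-\imath qt}\,d[X]_t .
\end{equation}
Espinosa Gonz\'alez and Trevi\~no-Aguilar \cite{ET26} prove almost sure
convergence in \eqref{eq:MM} under moment conditions that allow for jumps, and
they extract the squared jumps by a rescaled Fej\'er inversion. For $q=0$ the
left side involves only the \emph{periodogram} $I_l=|c_l|^2$. Everything that
\eqref{eq:MM} says about \emph{when} the price was volatile, or when it jumped,
comes from $q\neq0$ and uses the phases. We ask whether the phases are needed.
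One would expect so. For a square integrable martingale $\E I_l$ does not depend
on $l$, and a function on the circle is far from being determined by the moduli
of its Fourier coefficients.

They are not needed. The periodogram is unchanged if the increments of $X$ are
rotated or reflected on the time circle, or multiplied by $-1$, and for the
volatility these are the only ambiguities. Two arbitrary semimartingales whose
periodograms agree at all high frequencies have, almost surely, the same
continuous quadratic variation up to an isometry of the circle
(Theorem~\ref{thm:vol}). If neither has predictable jumps, as is the case for
It\^o semimartingales, a single isometry and a single sign match the volatility
and all the jumps at once (Theorem~\ref{thm:jumps}). In that class the measure
$d[X]$ can be estimated consistently, up to isometry, from $I_1,\dots,I_N$
(Theorem~\ref{thm:est}). We do not obtain a rate of convergence.

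The starting point is a description of $(c_l)$ along one typical path
(Theorem~\ref{thm:means}). The sequence has the statistics of a stationary
Gaussian sequence, whose spectral measure is the continuous quadratic variation,
plus an independent almost periodic sequence produced by the jumps. The limit in
\eqref{eq:MM} is the covariance of this sum. The law of its modulus determines
the principal minors of a Toeplitz matrix bordered by the almost periodic part,
and we solve the resulting inverse problem.

The closest earlier work that we know is in physics. Sajaev \cite{Sajaev}
measures the autocorrelation of an electron bunch from second order correlations
of a radiation spectrum. Webster et al.\ \cite{Webster} recover the temporal
response of a random medium from third order correlations of speckle
intensities, assuming a circular Gaussian field. So the idea that spectral
fluctuations encode a time profile is not new. Here the Gaussian statistics have
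to be proved, for a volatility and jumps that depend on the path, and they fail
as soon as there are jumps. Moreover, methods based on triple correlations are
obstructed by vanishing Fourier coefficients (see \cite{JK}), and in our problem
no fixed order is enough. The empirical distribution of the Fourier coefficients
of independent observations was studied by Freedman and Lane \cite{FL}. For
finitely many jumps and no diffusion our question is the classical one of
recovering a set from its differences; see \cite{Bloom,Ranieri}. The jump-robust
Fourier estimator of Cuchiero and Teichmann \cite{CT} works with the increments
of $X$ and so does not apply to phaseless data. Our main algebraic tool is a
theorem of Loewy \cite{Loewy}. To our knowledge, recovery of spot volatility
from the periodogram has not been considered for semimartingales, even
continuous ones.

Section~\ref{sec:model} describes the model and Section~\ref{sec:prelim}
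collects standard facts. Section~\ref{sec:means} contains the limit theorem. We
recover the volatility in Section~\ref{sec:vol} and the jumps in
Section~\ref{sec:jumps}. Section~\ref{sec:est} treats estimation, including
discrete observation. Section~\ref{sec:cases} gives an explicit formula for
paths with at least three jumps, and examples showing that the results are
sharp. The appendices contain the algebraic lemmas.

\section{The model}\label{sec:model}
We identify $(-\pi,\pi]$ with the circle $\T=\mathbb R/2\pi\Z$. Let
$X=\{X_t\}_{-\pi\le t\le\pi}$ be a real semimartingale with respect to a
filtration satisfying the usual conditions. We can write
\begin{equation}\label{eq:dec}
X=X_{-\pi}+H+M+V,
\end{equation}
where $H$ is the continuous local martingale part of $X$, $M$ is a purely
discontinuous local martingale with bounded jumps, $V$ has finite variation, and
all three start at zero; see \cite[Chapters VII and VIII]{HWY}. Put
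\[
\nu:=d\langle H\rangle,\qquad a(t):=\Delta X_t,\qquad
\mu:=d[X]=\nu+\sum_{t}a(t)^2\delta_t .
\]
Thus $\nu$ is a finite atomless measure on $\T$ and $a\in\ell^2(\T)$. If
$dH=\sigma\,dW$, the density of $\nu$ is the spot volatility $\sigma^2$. We
write $S:=\{t:a(t)\ne0\}$ and
\[
c_l=c_l[X]:=\int_{(-\pi,\pi]}e^{-\imath lt}\,dX_t,\qquad I_l:=|c_l|^2,
\qquad l\in\Z .
\]
In the notation of \cite{ET26}, $c_l=2\pi\mathcal F[dX](l)$. Objects attached to
a second semimartingale $X'$ carry a prime.

A subset of $\T$ is \textbf{independent} if a relation
$n_1t_1+\dots+n_kt_k=0$ in $\T$, with integers $n_j$ and distinct points $t_j$
of the set, forces all $n_j=0$. The next two assumptions are in force only where
we say so.

\begin{assumption}\label{ass:ind}
Almost surely, $S$ is independent.
\end{assumption}

\begin{assumption}\label{ass:hol}
One can take $M=0$ in \eqref{eq:dec}, and $\langle H\rangle$ has
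$\gamma$-H\"older paths for some $\gamma\in(0,1]$.
\end{assumption}

\begin{lemma}\label{lem:qlc}
If $X$ is quasi-left-continuous, that is, it does not jump at predictable times,
then Assumption~\ref{ass:ind} holds.
\end{lemma}
\begin{proof}
Let the stopping times $T_1,T_2,\dots$ exhaust the jumps. A nontrivial relation
among jump times expresses the latest time involved as
\[
R=\Bigl(2\pi n_0-\sum_{j=1}^{k-1}n_jT_{i_j}\Bigr)\Big/n_k .
\]
Fix the integers in this formula. Let $T=\max_{j<k}T_{i_j}$, with $T=-\pi$ if
$k=1$, and redefine $R=\infty$ unless $T<R\le\pi$. Then $R$ is
$\mathcal F_T$-measurable and exceeds $T$ when it is finite, so it is a
predictable time. Almost surely $X$ does not jump at $R$. There are only
countably many choices of the integers.
\end{proof}

\begin{remark}
Every continuous semimartingale and every It\^o semimartingale, whatever its
jump activity, satisfies Assumption~\ref{ass:ind}. Assumption~\ref{ass:hol}
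serves only to turn convergence in probability into almost sure convergence.
Both hold for the sum of $\int\sigma\,dW$ and a compensated compound Poisson
process, the case study of \cite{ET26}, provided $\int|\sigma_t|^h\,dt<\infty$
a.s.\ for some $h>2$.
\end{remark}

\section{Preliminaries}\label{sec:prelim}
For a finite complex measure $\lambda$ on $\T$ let
$\hat\lambda(k):=\int e^{-\imath kt}\,d\lambda(t)$. An \textbf{isometry} of $\T$
is a map $g(t)=\pm t+\theta$. The image measure satisfies
$\widehat{g_*\lambda}(k)=e^{-\imath k\theta}\hat\lambda(\pm k)$.

A sequence $(x_k)$ is \textbf{Ces\`aro null} if
$N^{-1}\sum_{|k|<N}|x_k|\to0$. In that case so is $(x_{dk})$ for every $d\ge1$.
By Wiener's lemma \cite[Section I.7]{Katznelson}, $\hat\lambda$ is Ces\`aro null
whenever $\lambda$ is atomless. We set
\[
w_N(\nu):=\frac1N\sum_{|k|<N}|\hat\nu(k)| .
\]
Expanding the square shows that, for any $z_1,\dots,z_N\in\C$,
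\begin{equation}\label{eq:sieve}
\int_\T\Bigl|\frac1N\sum_{l=1}^Nz_le^{\pm\imath lt}\Bigr|^2d\nu(t)
\le w_N(\nu)\max_l|z_l|^2 .
\end{equation}

We use van der Corput's lemma in the following form. Let $(x_l)$ be bounded, and
suppose that along some sequence of values of $N$ the limits
$\beta_h=\lim N^{-1}\sum_{l=1}^Nx_{l+h}\overline{x_l}$ exist and form a Ces\`aro
null sequence. Then $N^{-1}\sum_{l=1}^Nx_l\to0$ along that sequence. Indeed,
replacing $x_l$ by $L^{-1}\sum_{j=1}^Lx_{l+j}$ and using the Cauchy--Schwarz
inequality bounds the squared upper limit by $L^{-1}\sum_{|h|<L}|\beta_h|$.

Finally, on an auxiliary probability space with expectation $\bE$, let $\chi$ be
a Haar distributed character of the discrete group $\T$. This means that the
random variables $\chi(t)$, $t\in\T$, have modulus one and satisfy
\[
\chi(s+t)=\chi(s)\chi(t),\qquad \bE\chi(t)=0\quad(t\ne0).
\]
For a countable subgroup $\Gamma$, the variables $\chi(t)$, $t\in\Gamma$, are an
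orthonormal basis for the $L^2$ space of the $\sigma$-field that they generate.
When $t$ runs over an independent set, they are independent and uniform on the
unit circle, as one sees from their mixed moments.

\section{Bohr means of the Fourier coefficients}\label{sec:means}
\subsection{The limit sequence}
\begin{definition}\label{def:Z}
Let $\nu$ be a finite positive measure on $\T$ and let $a\in\ell^2(\T)$ be real.
On the auxiliary space, let $G=(G_k)_{k\in\Z}$ be a centered circularly
symmetric complex Gaussian sequence, independent of $\chi$, with
$\bE G_j\overline{G_k}=\hat\nu(j-k)$. The \textbf{limit sequence} of $(\nu,a)$
is
\[
Z_k:=G_k+m_k,\qquad m_k:=\sum_t a(t)\chi(t)e^{-\imath kt},
\]
where the series converges in $L^2$.
\end{definition}
For a trigonometric polynomial $p(t)=\sum_kp_ke^{-\imath kt}$ and $\theta\in\T$
we have
\[
\bE\Bigl[\chi(\theta)\exp\Bigl(\imath\Re\sum_kp_kZ_k\Bigr)\Bigr]
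=\Phi(p)\,\Psi_a(p,\theta),
\]
where
\[
\Phi(p):=\exp\Bigl(-\frac14\int|p|^2d\nu\Bigr),\qquad
\Psi_a(p,\theta):=\bE\Bigl[\chi(\theta)
\exp\Bigl(\imath\Re\sum_ta(t)p(t)\chi(t)\Bigr)\Bigr].
\]
Orthonormality gives
\begin{equation}\label{eq:Psilip}
|\Psi_a(p,\theta)-\Psi_{a'}(p,\theta)|\le\|p\|_\infty\|a-a'\|_{\ell^2}.
\end{equation}
When $(\nu,a)$ comes from $X$, all of these quantities depend on the scenario
$\omega$, which $\bE$ keeps fixed.

\subsection{A key estimate for the continuous part}
Fix $p$, put $h_l(t):=\Re\bigl(p(t)e^{-\imath lt}\bigr)$, and consider the
exponential local martingales
\[
\mathcal E^l_t:=\exp\Bigl(\imath\int_{-\pi}^th_l\,dH
+\frac12\int_{-\pi}^th_l^2\,d\nu\Bigr).
\]

\begin{lemma}\label{lem:key}
Suppose that $\langle H\rangle_\pi\le\kappa$ for a constant $\kappa$. There is
$C=C(p,\kappa)$ such that, for all $n,N\ge1$,
\[
\E\Bigl|\frac1N\sum_{l=1}^N\mathcal E^l_\pi-1\Bigr|^2
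\le C\Bigl(\frac1n+n\,\E w_N(\nu)\Bigr).
\]
\end{lemma}
\begin{proof}
We have $|\mathcal E^l|\le C$ and $d\mathcal E^l=\imath\mathcal E^lh_l\,dH$. By
the It\^o isometry the left side equals
\[
\E\int_{-\pi}^{\pi}\Bigl|\frac1N\sum_{l=1}^N\mathcal E^l_th_l(t)\Bigr|^2d\nu(t).
\]
Let $T_j:=\inf\{t:\langle H\rangle_t\ge j\kappa/n\}\wedge\pi$ for $0\le j\le n$.
The $n$ intervals $[T_j,T_{j+1}]$ carry all of $\nu$, and each has mass at most
$\kappa/n$. Doob's inequality gives
\[
\E\sup_{T_j\le t\le T_{j+1}}|\mathcal E^l_t-\mathcal E^l_{T_j}|^2\le C/n .
\]
On $[T_j,T_{j+1}]$ split $\mathcal E^l_t$ into
$\mathcal E^l_t-\mathcal E^l_{T_j}$ and $\mathcal E^l_{T_j}$. By Jensen's
inequality in $l$, the first part contributes at most $C/n^2$ per interval. For
the second part write $2h_l=pe^{-\imath lt}+\bar pe^{\imath lt}$, extend the
integral to $\T$, and apply \eqref{eq:sieve} pathwise with
$z_l=\mathcal E^l_{T_j}$. This part contributes at most $C\,\E w_N(\nu)$ per
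interval.
\end{proof}

Let $y_l(p):=\exp\bigl(\imath\Re\sum_kp_kc_{l+k}[H]\bigr)
=\exp\bigl(\imath\int h_l\,dH\bigr)$. The null set in the next lemma does not
depend on $\theta$. This is what later allows $\theta$ to be a combination of
jump times.

\begin{lemma}\label{lem:twist}
Every sequence $N\to\infty$ has a subsequence along which, almost surely,
\begin{equation}\label{eq:twist}
\frac1N\sum_{l=1}^Ne^{-\imath l\theta}y_l(p)\longrightarrow
\Phi(p)\,\bE\chi(\theta)\qquad\text{for all }\theta\in\T .
\end{equation}
Under Assumption~\ref{ass:hol} this holds along the full sequence.
\end{lemma}
\begin{proof}
We begin with $\theta=0$. By stopping we may assume
$\langle H\rangle_\pi\le\kappa$. Since
$2h_l^2=|p|^2+\Re(p^2e^{-2\imath lt})$,
\[
|y_l(p)-\Phi(p)\mathcal E^l_\pi|\le C\,\bigl|\widehat{p^2\nu}(2l)\bigr|,
\]
and the right side is Ces\`aro null for every path. It is therefore enough to
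show that $N^{-1}\sum_{l=1}^N\mathcal E^l_\pi\to1$. This holds in $L^2$ by
Lemma~\ref{lem:key}, because $w_N(\nu)\le2\kappa$ and $w_N(\nu)\to0$.

Under Assumption~\ref{ass:hol} we also stop when the $\gamma$-H\"older seminorm
of $\langle H\rangle$ exceeds $\kappa$. The Dirichlet kernel satisfies
$|D_{N-1}(u)|\le\min(2N,\pi/|u|)$ for $|u|\le\pi$. Splitting at circular
distance $N^{-1/2}$, we get
\[
\sum_{|k|<N}|\hat\nu(k)|^2=\iint D_{N-1}(s-t)\,d\nu(s)\,d\nu(t)
\le CN^{1-\gamma/2}.
\]
Hence $w_N(\nu)\le CN^{-\gamma/4}$, and the bound of Lemma~\ref{lem:key} with
$n=\lceil N^{\gamma/8}\rceil$ is $O(N^{-\gamma/8})$. This gives almost sure
convergence along $N=j^R$ for an integer $R>8/\gamma$. The summands are bounded
and $(j+1)^R/j^R\to1$, so the full sequence converges almost surely.

For general $\theta$ we follow the usual proof of the Wiener--Wintner theorem.
Let $p^{(h)}:=(e^{-\imath ht}-1)p$, so that
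$y_{l+h}(p)\overline{y_l(p)}=y_l(p^{(h)})$. Take a subsequence along which the
case $\theta=0$ holds almost surely for $p$ and all $p^{(h)}$. On this event,
for every $\theta$, the sequence $x_l=e^{-\imath l\theta}(y_l(p)-\Phi(p))$ has
correlations $\beta_h$ with
\[
|\beta_h|=|\Phi(p^{(h)})-\Phi(p)^2|
=\Phi(p)^2\,\Bigl|\exp\Bigl(\tfrac12\Re\,\widehat{|p|^2\nu}(h)\Bigr)-1\Bigr| .
\]
These are Ces\`aro null, and van der Corput's lemma gives \eqref{eq:twist}.
\end{proof}

\subsection{Convergence of the means}
\begin{theorem}\label{thm:means}
Let $X$ be any semimartingale and let $Z$ be the limit sequence of $(\nu,a)$.
Let $\theta$ be any $\T$-valued random variable and let $F:\C^{2n+1}\to\C$ be
bounded and continuous. Then, in probability,
\[
\frac1N\sum_{l=1}^Ne^{-\imath l\theta}F(c_{l-n},\dots,c_{l+n})
\longrightarrow\bE\bigl[\chi(\theta)F(Z_{-n},\dots,Z_n)\bigr].
\]
Under Assumption~\ref{ass:hol} the convergence is almost sure.
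\end{theorem}
\begin{proof}
We first show that, for each $p$ and in the stated mode of convergence,
\begin{equation}\label{eq:cf}
\frac1N\sum_{l=1}^Ne^{-\imath l\theta}
\exp\Bigl(\imath\Re\sum_kp_kc_{l+k}\Bigr)\longrightarrow\Phi(p)\Psi_a(p,\theta).
\end{equation}

Suppose that $M=0$. Then $\sum|a(t)|<\infty$, and $c_l$ differs from
$c_l[H]+\sum_ta(t)e^{-\imath lt}$ by the Fourier coefficient of the atomless
part of $dV$. This difference is Ces\`aro null and may be dropped. The summand
in \eqref{eq:cf} becomes
\[
e^{-\imath l\theta}\,y_l(p)\,f\bigl((e^{-\imath lt})_{t\in S}\bigr),\qquad
f(z):=\exp\Bigl(\imath\Re\sum_{t\in S}a(t)p(t)z_t\Bigr).
\]
For a fixed path, $f$ is a uniform limit on $\{|z_t|=1\}$ of polynomials in the
$z_t$ and $\bar z_t$. A monomial takes the value $e^{-\imath l\theta'}$ at
$z_t=e^{-\imath lt}$ and the value $\chi(\theta')$ at $z_t=\chi(t)$, for one and
the same $\theta'$. So \eqref{eq:cf} follows from \eqref{eq:twist} at the points
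$\theta+\theta'$.

In general we may assume, by stopping, that $M$ is square integrable. Then $M$
is the $L^2$ limit of martingales $M^j$ of finite variation, namely finite sums
of its compensated jumps \cite[Chapter VI]{HWY}. Let $X^j:=H+M^j+V$, with jump
function $a^j$. For every $l$,
\[
\E\bigl|c_l[X]-c_l[X^j]\bigr|^2=\E[M-M^j]_\pi=\E\|a-a^j\|_{\ell^2}^2
\longrightarrow0 .
\]
By this and \eqref{eq:Psilip}, replacing $X$ by $X^j$ changes both sides of
\eqref{eq:cf} by a quantity that tends to zero in $L^1$, uniformly in $N$. Since
\eqref{eq:cf} holds for $X^j$, it holds for $X$.

Now apply \eqref{eq:cf} to the integer multiples of $\theta$. It says that the
empirical law of $(e^{-\imath l\theta},c_{l-n},\dots,c_{l+n})$, $1\le l\le N$,
has a Fourier transform that converges in probability, at each point of
$\Z\times\C^{2n+1}$, to that of $(\chi(\theta),Z_{-n},\dots,Z_n)$. By Fubini's
theorem, every subsequence has a further subsequence along which, almost surely,
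the transforms converge almost everywhere. Almost everywhere convergence to a
characteristic function implies weak convergence. Under
Assumption~\ref{ass:hol} no subsequence is needed.
\end{proof}

\section{Observation without phases: The volatility}\label{sec:vol}
For a sequence or vector $z$ we write $|z|$ for the family of moduli $(|z_k|)$.

\begin{definition}
Two pairs $(\nu,a)$ and $(\nu',a')$ are \textbf{homometric} if, for almost every
$\chi$, the sequences $|G+m|$ and $|G'+m'|$ have the same conditional law given
$\chi$.
\end{definition}

\begin{remark}\label{rem:inv}
The pair $(\nu,a)$ is homometric to $(g_*\nu,\pm a\circ g^{-1})$ for every
isometry $g$. Indeed, conditionally on $\chi$ and in law, rotation by $\theta$
multiplies $Z_k$ by $\chi(\theta)e^{-\imath k\theta}$, the reflection
$t\mapsto-t$ conjugates $Z$, and the change of sign turns $Z$ into $-Z$. Here we
use the circular symmetry of $G$.
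\end{remark}

In this section and the next, $X$ and $X'$ are semimartingales on one
probability space, each with respect to its own filtration. Nothing is assumed
about their joint law. We put
\[
\Omega_0:=\{I_l=I'_l\text{ for all sufficiently large }l\}.
\]

\begin{proposition}\label{prop:hom}
Almost surely on $\Omega_0$, the pairs $(\nu,a)$ and $(\nu',a')$ are homometric.
\end{proposition}
\begin{proof}
Enumerate by random variables the countable group $\Gamma$ generated by
$S\cup S'$. For each $n$ take a countable dense set of functions $F$ in
$C_0(\mathbb R_+^{2n+1})$. By Theorem~\ref{thm:means}, almost surely on
$\Omega_0$,
\[
\bE\bigl[\chi(\theta)F(|Z_{-n}|,\dots,|Z_n|)\bigr]
=\bE\bigl[\chi(\theta)F(|Z'_{-n}|,\dots,|Z'_n|)\bigr]
\]
for all these $F$ and all $\theta\in\Gamma$. The conditional expectations of
$F(|Z|)$ and $F(|Z'|)$ given $\chi$ are functions of $(\chi(t))_{t\in\Gamma}$.
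They have the same coefficients in an orthonormal basis, so they are equal.
\end{proof}

For a Hermitian matrix $T$ and a vector $m$, the \textbf{bordered matrix} is
\[
K(T,m):=\begin{pmatrix}0&m^*\\ m&T\end{pmatrix}.
\]
Its additional index is denoted by $\partial$.

\begin{lemma}\label{lem:laplace}
Let $G,G'$ be centered circularly symmetric Gaussian vectors in $\C^n$ with
covariances $T,T'$, and let $m,m'\in\C^n$. If $|G+m|$ and $|G'+m'|$ have the
same law, then $K(T,m)$ and $K(T',m')$ have the same principal minors.
\end{lemma}
\begin{proof}
Let $x$ be a diagonal matrix with positive entries $x_k$. Convolving two
Gaussian laws gives
\[
\bE\exp\Bigl(-\sum_k\frac{|G_k+m_k|^2}{x_k}\Bigr)
=\frac{\det x}{\det(x+T)}\exp\bigl(-m^*(x+T)^{-1}m\bigr).
\]
Replace $x$ by $sx$, $s>0$. The hypothesis gives $Q(s)=e^{R(s)}$ for the real
rational functions
\[
Q(s)=\frac{\det(sx+T')}{\det(sx+T)},\qquad
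R(s)=m^*(sx+T)^{-1}m-m'^*(sx+T')^{-1}m'.
\]
The logarithmic derivative of $Q$ is then the derivative of a rational function,
so all its residues vanish. Hence $Q$ has no zeros or poles. Therefore
$Q\equiv Q(\infty)=1$ and $R\equiv0$. It follows that the polynomials
\[
\det(x+T)\quad\text{and}\quad\det K(x+T,m)=-\det(x+T)\,m^*(x+T)^{-1}m
\]
coincide with their primed versions. Their coefficients in $x_1,\dots,x_n$ are
the principal minors of $K(T,m)$.
\end{proof}

\begin{theorem}\label{thm:vol}
Let $X$ and $X'$ be arbitrary semimartingales. Almost surely on $\Omega_0$,
there is an isometry $g$ with $\nu'=g_*\nu$. In particular, if $X$ has spot
volatility $\sigma^2$, then on this event $X'$ has spot volatility
$\sigma^2\circ g^{-1}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:hom} and Lemma~\ref{lem:laplace}, the Toeplitz matrices
$(\hat\nu(j-k))$ and $(\hat\nu'(j-k))$ have the same principal minors. Both
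measures are atomless, so Proposition~\ref{prop:toeplitz} in
Appendix~\ref{app:minors} applies.
\end{proof}

\section{Observation without phases: The jumps}\label{sec:jumps}
The jumps will also be identified up to an isometry. A priori it is unrelated to
the isometry of Theorem~\ref{thm:vol}, and then we could not tell whether a jump
occurred in a calm or in a volatile period. The next result shows that the
interference between the diffusion and the jumps fixes their relative position.

\begin{proposition}\label{prop:align}
Let $\nu,\nu'$ be atomless and let the real function $a\in\ell^2(\T)$ have
independent support $S$. If $(\nu,a)$ and $(\nu',a)$ are homometric, there is an
isometry $g$ such that $\nu'=g_*\nu$ and $a\circ g\in\{a,-a\}$.
\end{proposition}
\begin{proof}
If $S=\emptyset$, use Lemma~\ref{lem:laplace} and
Proposition~\ref{prop:toeplitz}. If $\nu=\nu'$, take the identity. Assume
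neither holds, and write $r=\hat\nu$, $r'=\hat\nu'$. The minors of order at most
two give $r(0)=r'(0)$ and $|r|=|r'|$. As $\nu\ne\nu'$, the support of $r$
generates $d\Z$ for some $d\ge1$. Let $T,T'$ be the two Toeplitz matrices
restricted to $d\Z$. They are connected, in the terminology of
Appendix~\ref{app:minors}.

The variables $\chi(t)$, $t\in S$, are independent and uniform. Conditioning on
all but one of them shows that $m_k\ne0$ almost surely. The sequence
$(|m_{dk}|)_k$ is stationary, integrable and strictly positive. By Birkhoff's
theorem its averages along either half-line have a strictly positive limit
almost surely. Fix $\chi$ with these properties for which the two conditional
laws agree.

We claim that $K(T,m)$ has no cut. Otherwise $d\Z=A\sqcup B$, with $|A|\ge2$ and
$B\ne\emptyset$, where the block with rows $A$ and columns $B\cup\{\partial\}$
has rank one. Either $B$ is a single point, or $A$ is a cut of $T$. By
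Lemma~\ref{lem:cuts}, in both cases $A$ contains a half-line of $d\Z$. Choose
$b\in B$ with a neighbor in $A$. Then $r(j-b)=\lambda m_j$ for all $j\in A$,
with $\lambda\neq0$. This is impossible because $r$ is Ces\`aro null.

By Lemmas~\ref{lem:laplace} and~\ref{lem:loewy}, $K(T',m)$ equals
$DK(T,m)D^*$ or $D\overline{K(T,m)}D^*$ for a unitary diagonal matrix $D$. We may
take $D_\partial=1$. In the first case the border gives $m_j=D_jm_j$, so $D$ is
the identity and $\nu=\nu'$, which we have excluded. In the second case
$D_j=m_j/\overline{m_j}$, and the entry $(q,0)$ gives
\begin{equation}\label{eq:conj}
r'(q)\,\overline{m_q}\,m_0=\overline{r(q)}\,m_q\,\overline{m_0}.
\end{equation}
Thus \eqref{eq:conj} holds for almost every $\chi$ and all $q\in\Z$, both sides
being zero outside $d\Z$. Taking expectations,
\begin{equation}\label{eq:conj0}
r'(q)\sum_ta(t)^2e^{\imath qt}=\overline{r(q)}\sum_ta(t)^2e^{-\imath qt}.
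\end{equation}
If $S=\{s\}$, this says that $\nu'=g_*\nu$ for $g(u)=2s-u$, and we are done.

Otherwise let $s\ne t$ be points of $S$. Multiply \eqref{eq:conj} by $\chi(t-s)$
and take expectations. Since $s-t$ has only one representation as a difference
of points of $S$, we obtain
\[
r'(q)=e^{-\imath q(s+t)}\,\overline{r(q)} .
\]
So $\nu'=g_*\nu$ for $g(u)=s+t-u$. Fix $q\ne0$ with $r(q)\ne0$. A third point
$u\in S$ would give $q(t-u)=0$ in $\T$, contrary to independence. Hence
$S=\{s,t\}$, and \eqref{eq:conj0} reduces to
\[
\bigl(a(s)^2-a(t)^2\bigr)\bigl(e^{-\imath qs}-e^{-\imath qt}\bigr)=0 .
\]
Therefore $a(s)=\pm a(t)$. As $g$ exchanges $s$ and $t$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:jumps}
Let $X$ and $X'$ satisfy Assumption~\ref{ass:ind}; for instance, let both be
quasi-left-continuous. Almost surely on $\Omega_0$, there are an isometry $g$
and a sign $\varepsilon\in\{-1,1\}$ such that
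\[
\nu'=g_*\nu\qquad\text{and}\qquad
\Delta X'_{g(t)}=\varepsilon\,\Delta X_t\quad\text{for all }t\in\T .
\]
In particular $d[X']=g_*d[X]$.
\end{theorem}
\begin{proof}
Fix a scenario in which the two pairs are homometric and $S,S'$ are independent.
The minor on $\{\partial,0\}$ in Lemma~\ref{lem:laplace} gives
$|m_0|^2=|m'_0|^2$ for almost every $\chi$. Multiplying by $\chi(-\theta)$ and
taking expectations,
\begin{equation}\label{eq:auto}
\sum_ta(t+\theta)a(t)=\sum_ta'(t+\theta)a'(t),\qquad\theta\in\T .
\end{equation}
For $\theta\neq0$ each side has at most one nonzero term. Hence $S-S=S'-S'$. By
Lemma~\ref{lem:beltway} in Appendix~\ref{app:diff} and Remark~\ref{rem:inv}, we
may apply an isometry to $(\nu',a')$ and assume that $S'=S$. Then
\eqref{eq:auto} says that $\|a\|_{\ell^2}=\|a'\|_{\ell^2}$ and that
$a(s)a(t)=a'(s)a'(t)$ for $s\ne t$.

If $|S|\le1$, clearly $a'=\pm a$. If $|S|\ge3$, the ratios $a'(t)/a(t)$ have
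pairwise products equal to one, so they all equal $1$ or all equal $-1$. If
$S=\{s,t\}$, then $(a(s)\pm a(t))^2=(a'(s)\pm a'(t))^2$ for both signs, so
$a'=\pm a$ possibly after the reflection that exchanges $s$ and $t$. Using
Remark~\ref{rem:inv} again we may assume $a'=a$, and
Proposition~\ref{prop:align} finishes the proof.
\end{proof}

\section{Estimation from finitely many ordinates}\label{sec:est}
\subsection{The estimator}
We use a minimum distance estimator. For compactness, the parameter space has to
allow colliding jumps, dependent jump times, and atoms in the Gaussian part.

Let $\Theta$ be the set of triples $\vartheta=(\mu,b,\tau)$ consisting of a
finite measure $\mu$ on $\T$, numbers $b_1\ge b_2\ge\dots\ge0$ and points
$\tau_j\in\T$, such that
\[
\nu:=\mu-\sum_jb_j^2\delta_{\tau_j}\ge0 .
\]
We use weak convergence for $\mu$ and coordinatewise convergence for $b$ and
$\tau$. Then $\Theta$ is separable and metrizable, and the sets
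$\{\mu(\T)\le\kappa\}$ are compact. Let $G$ be attached to $\nu$ as in
Definition~\ref{def:Z}, and let $U_1,U_2,\dots$ be uniform on the unit circle,
independent of each other and of $G$. In this section we write
\[
Z_k:=G_k+m_k,\qquad m_k:=\sum_jb_jU_je^{-\imath k\tau_j},
\]
and we let $\Pi(\vartheta)$ be the law of $(|Z_k|^2)_{k\in\Z}$. It does not
change when an isometry is applied to $\vartheta$. Since $U_j$ has fourth
cumulant $\bE|U_j|^4-2=-1$,
\begin{equation}\label{eq:four}
\bE|Z_0|^2=\mu(\T),\qquad
\bE|Z_0|^2|Z_q|^2=\mu(\T)^2+|\hat\mu(q)|^2-\sum_jb_j^4 .
\end{equation}
Below, $\dist$ denotes a metric for weak convergence.

\begin{definition}
Fix a dense sequence $\vartheta^1,\vartheta^2,\dots$ in $\Theta$. Let $\Pi_N$ be
the empirical law of the $N$ shifts of the periodic extension of
$(I_1,\dots,I_N)$. The \textbf{phaseless estimator}
$\vartheta_N=(\mu_N,b_N,\tau_N)$ is the first minimizer of
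$\dist(\Pi(\vartheta^i),\Pi_N)$ over $i\le N$.
\end{definition}

\subsection{Identification in the parameter space}
Call $\vartheta$ \textbf{regular} if $\nu$ is atomless and the points $\tau_j$
with $b_j>0$ are distinct and form an independent set.

\begin{lemma}\label{lem:cont}
The map $\Pi$ is continuous. If the images under $\Pi$ of a sequence in $\Theta$
converge, then the sequence is relatively compact.
\end{lemma}
\begin{proof}
Let $J_0$ be the Bessel function and $\psi(x):=J_0(x)e^{x^2/4}$, so that
$\psi(x)=1+O(x^4)$ near zero. Then
\[
\bE\exp\Bigl(\imath\Re\sum_kp_kZ_k\Bigr)
=\exp\Bigl(-\frac14\int|p|^2d\mu\Bigr)\prod_j\psi\bigl(b_j|p(\tau_j)|\bigr).
\]
On $\{\mu(\T)\le\kappa\}$ we have $b_j^4\le\kappa^2/j^2$, so the product
converges uniformly. This proves continuity. By \eqref{eq:four} and the
Paley--Zygmund inequality, $|Z_0|^2\ge\mu(\T)/2$ with probability at least
$1/8$. Tightness of the images therefore bounds the masses.
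\end{proof}

\begin{lemma}\label{lem:ident}
Let $\vartheta$ be regular and let $\vartheta'\in\Theta$ be arbitrary. If
$\Pi(\vartheta')=\Pi(\vartheta)$, then $b'=b$ and $\mu'=g_*\mu$ for an isometry
$g$.
\end{lemma}
\begin{proof}
The variables $Z_0$ and $Z_0'$ are rotation invariant, so they have the same
law. Hence the entire function $e^{-\nu(\T)x^2/4}\prod_jJ_0(b_jx)$ equals its
primed version. Its first positive zero is the first positive zero of $J_0$
divided by $b_1$, and there is none if $b_1=0$. Thus $b_1=b_1'$. Cancelling this
factor and repeating gives $b=b'$.

By \eqref{eq:four}, $|\hat\mu|=|\hat\mu'|$. So the images of $\mu\otimes\mu$ and
$\mu'\otimes\mu'$ under $(s,t)\mapsto s-t$ agree. Comparing atoms,
\[
\sum_t\mu\{t+\theta\}\mu\{t\}=\sum_t\mu'\{t+\theta\}\mu'\{t\},
\qquad\theta\in\T .
\]
At $\theta=0$ the left side is $\sum b_j^4$. The right side is strictly larger
unless $\nu'$ is atomless and the $\tau_j'$ with $b_j>0$ are distinct, so both
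of these hold. The sets of atoms $S$ and $S'$ satisfy $S-S=S'-S'$. By
Lemma~\ref{lem:beltway} we may assume $S'=S$, and then
$\mu\{s\}\mu\{t\}=\mu'\{s\}\mu'\{t\}$ for $s\ne t$. If $|S|\ge3$ the atoms of
$\mu$ and $\mu'$ are therefore equal. If $|S|\le2$ they are equal because
$b=b'$, possibly after a reflection. After relabelling we may thus write
$Z=G+m$ and $Z'=G'+m$ with the same $m$.

It remains to condition on $U$. For $j\ge2$ with $b_j>0$ we claim that
\begin{equation}\label{eq:ratio}
\frac1N\sum_{k=1}^N|Z_k|^2e^{\imath k(\tau_j-\tau_1)}\longrightarrow
b_1b_jU_j\overline{U_1}\qquad\text{in }L^2,
\end{equation}
and likewise for $Z'$. To see this, write $|Z_k|^2=\nu(\T)+|m_k|^2+\eta_k$.
The Gaussian moment formula gives
$|\bE\eta_k\eta_{k'}|\le C|\hat\nu(k-k')|$, so by Wiener's lemma $\eta$ does not
contribute. Also,
\[
|m_k|^2=\sum_ib_i^2+\sum_{i\ne i'}b_ib_{i'}U_i\overline{U_{i'}}\,
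e^{-\imath k(\tau_i-\tau_{i'})}
\]
is an orthogonal series whose nonzero terms have distinct frequencies. This
proves \eqref{eq:ratio}.

By \eqref{eq:ratio}, the ratios $U_j\overline{U_1}$ with $b_j>0$ have the same
joint law with $|Z|$ as with $|Z'|$. By circular symmetry, the conditional laws
of $|Z|$ and $|Z'|$ given $U$ depend only on these ratios. They therefore agree
almost surely. In other words $(\nu,a)$ and $(\nu',a)$ are homometric, where
$a(t)=\mu\{t\}^{1/2}$. Proposition~\ref{prop:align} gives $\mu'=g_*\mu$.
\end{proof}

\subsection{Convergence of the estimator}
\begin{theorem}\label{thm:est}
Let $X$ satisfy Assumption~\ref{ass:ind}, and let $b_1\ge b_2\ge\dots$ be the
absolute sizes of its jumps, completed by zeros if necessary. Then, in
probability,
\[
\min_g\dist\bigl(g_*\mu_N,\,d[X]\bigr)\longrightarrow0
\qquad\text{and}\qquad b_{N,j}\longrightarrow b_j\quad\text{for every }j,
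\]
where $g$ runs over the isometries. If Assumption~\ref{ass:hol} also holds, the
convergence is almost sure.
\end{theorem}
\begin{proof}
Let $\vartheta=(d[X],b,\tau)$, where $\tau_j$ is the time of the jump of size
$b_j$. This parameter is almost surely regular. The variables
$\operatorname{sign}(a(t))\chi(t)$, $t\in S$, are independent and uniform, so
$\Pi(\vartheta)$ is the law of the squared modulus of the limit sequence of $X$.
The periodic extension affects only $2n$ of the $N$ windows of length $2n+1$.
Hence, by Theorem~\ref{thm:means}, every subsequence has a further subsequence
along which $\Pi_N\to\Pi(\vartheta)$ almost surely. Under
Assumption~\ref{ass:hol} this holds for the full sequence.

Fix a scenario in which this convergence holds. Since $(\vartheta^i)$ is dense
and $\Pi$ is continuous, the minimal distance in the definition of $\vartheta_N$
tends to zero. So $\Pi(\vartheta_N)\to\Pi(\vartheta)$. By Lemma~\ref{lem:cont}
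the $\vartheta_N$ are relatively compact, and every limit point $\vartheta'$
satisfies $\Pi(\vartheta')=\Pi(\vartheta)$. Now apply Lemma~\ref{lem:ident}.
\end{proof}

Thus, after an isometry that does not depend on $q$, the Fourier coefficients of
$\mu_N$ converge to the right side of \eqref{eq:MM} for every $q$.

\subsection{Discrete observation}
Suppose that $X$ is observed along a deterministic partition $(t_i)$ of
$[-\pi,\pi]$, depending on $N$, with mesh $\rho_N$. Let
$\tilde c_l:=\sum_ie^{-\imath lt_i}(X_{t_{i+1}}-X_{t_i})$.

\begin{corollary}
If $N\rho_N\to0$, the convergence in probability in Theorem~\ref{thm:est}
remains true when $I_l$ is replaced by $|\tilde c_l|^2$.
\end{corollary}
\begin{proof}
For $1\le l\le N$, the difference $\tilde c_l-c_l$ is the stochastic integral of
a deterministic function bounded by $N\rho_N$. Since $X$ is a semimartingale,
$\max_{1\le l\le N}\E(|\tilde c_l-c_l|\wedge1)\to0$. So the empirical laws have
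the same limit in probability, and this is all that the proof uses.
\end{proof}

\section{Case studies}\label{sec:cases}
\subsection{Three jumps: An explicit formula}
The estimator above is not designed for computation. When the path has at least
three jumps, there is a closed formula that is quadratic in the periodogram.

\begin{proposition}\label{prop:explicit}
Let $X$ satisfy Assumption~\ref{ass:ind} and let $s,t$ be $\T$-valued random
variables. Put $\theta=s-t$ and $z_q=e^{\imath qt}\hat\mu(q)$. On the event that
$s$ and $t$ are distinct jump times, in probability,
\begin{align*}
\frac1N\sum_{l=1}^Ne^{\imath l\theta}I_l&\longrightarrow a(s)a(t),\\
\frac1N\sum_{l=1}^Ne^{\imath l\theta}I_lI_{l+q}&\longrightarrow
a(s)a(t)\Bigl[\bigl(\mu(\T)-a(s)^2-a(t)^2\bigr)(1+e^{-\imath q\theta})
+z_q+e^{-\imath q\theta}\overline{z_q}\Bigr].
\end{align*}
\end{proposition}
\begin{proof}
After stopping, $[H+M]$ is bounded, and the Burkholder--Davis--Gundy inequality
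bounds $\E|c_l[H+M]|^6$ uniformly in $l$. Also, $|c_l[V]|$ is at most the total
variation of $V$. So $N^{-1}\sum_{l=1}^N|c_l|^6$ is bounded in probability.
Moreover $Z_0$ has all moments, by Khinchin's inequality. By truncation,
Theorem~\ref{thm:means} extends to polynomials of degree at most four. The two
limits are thus $\bE[\chi(-\theta)|Z_0|^2]$ and
$\bE[\chi(-\theta)|Z_0|^2|Z_q|^2]$.

Write $Z_k=a(s)\chi(s)e^{-\imath ks}+a(t)\chi(t)e^{-\imath kt}+R_k$. The
sequence $R$ is circularly symmetric and independent of $(\chi(s),\chi(t))$, and
\[
\varrho_q:=\bE R_q\overline{R_0}
=\hat\mu(q)-a(s)^2e^{-\imath qs}-a(t)^2e^{-\imath qt}.
\]
Collecting the coefficient of $\chi(s)\overline{\chi(t)}$ gives $a(s)a(t)$ for
the first limit, and
\[
a(s)a(t)\bigl[\mu(\T)(1+e^{-\imath q\theta})+\varrho_qe^{\imath qt}
+\overline{\varrho_q}\,e^{-\imath qs}\bigr]
\]
for the second. Substituting $\varrho_q$ gives the stated form.
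\end{proof}

Let $t,s_1,s_2$ be distinct jump times and $\theta_j=s_j-t$. The first formula
gives the three pairwise products of the jumps, and hence their squares. The
mass $\mu(\T)$ is the limit of $N^{-1}\sum_{l=1}^NI_l$. The second formula then
gives $L_j:=z_q+e^{-\imath q\theta_j}\overline{z_q}$ for $j=1,2$. For $q\ne0$ we
conclude that
\[
\int_{-\pi}^{\pi}e^{-\imath q(u-t)}\,d[X]_u
=\frac{e^{\imath q\theta_1}L_1-e^{\imath q\theta_2}L_2}
{e^{\imath q\theta_1}-e^{\imath q\theta_2}},
\]
where the denominator is nonzero by independence. This is a phaseless version of
\eqref{eq:MM}, with the origin of time placed at a jump.

\subsection{Sharpness}
\paragraph{The symmetries.}
Let $dX=\sigma\,dW$ with $\sigma$ deterministic. Transporting the white noise
$dW$ by an isometry $g$ gives another white noise, and hence a martingale with
spot volatility $\sigma^2\circ g^{-1}$ and the same periodogram. Also, $X$ and
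$-X$ always have the same periodogram.

\paragraph{The path is not determined.}
For a Brownian motion $W$, the coefficients $c_l[W]$, $l\ge0$, are independent,
and they are circularly symmetric for $l\geq1$. So for any constants $\zeta_l$
of modulus one there is a Brownian motion $W'$ with $c_l[W']=\zeta_lc_l[W]$ for
$l\ge1$ and $c_0[W']=c_0[W]$.

\paragraph{Assumption~\ref{ass:ind} cannot be dropped from
Theorem~\ref{thm:jumps}.}
The sets
\[
\{0,1,4,10,12,17\}\quad\text{and}\quad\{0,1,8,11,13,17\}
\]
of Bloom \cite{Bloom} have the same differences, counted with multiplicity.
Divide them by $10$ and let $V,V'$ be their counting functions. Then
$c_l[V']=\zeta_lc_l[V]$ with $|\zeta_l|=1$. With $W'$ as above, $W+V$ and
$W'+V'$ have the same periodogram. Their jump sets have different gaps, so no
isometry matches them. Their volatilities agree, as Theorem~\ref{thm:vol}
requires.

\paragraph{No fixed order of correlation suffices.}
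Fix $n\ge2$ and let $dX=\sigma\,dW$ with
$\sigma^2_t=3+\cos t+\cos(nt+\phi)$. Then $\hat\nu$ is supported on
$\{0,\pm1,\pm n\}$, with $\hat\nu(1)=\pi$ and $\hat\nu(n)=\pi e^{\imath\phi}$.
No isometry takes the case $\phi=0$ to the case $\phi=\pi$.

Let $A\subset\Z$ have at most $n$ points. A cycle with steps $\pm1,\pm n$ in
which the steps $n$ and $-n$ occur unequally often has at least $n+1$ steps, so
$A$ contains no simple cycle of this kind. Hence there is $h:A\to\Z$ with
$h(k+1)=h(k)$ and $h(k+n)=h(k)+1$ whenever both arguments lie in $A$.
Multiplying $G_k$ by $e^{\imath\phi h(k)}$ turns the covariance on $A$ for the
parameter $0$ into the covariance for $\phi$. So the law of $(|G_k|)_{k\in A}$
does not depend on $\phi$. By Theorem~\ref{thm:means}, the limiting Bohr means
of bounded continuous functions of at most $n$ ordinates do not distinguish
these smooth, strictly positive volatilities.

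\appendix
\section{Matrices with equal principal minors}\label{app:minors}
\subsection{Loewy's theorem for infinite matrices}
Let $K$ be a Hermitian matrix indexed by a finite or countable set $\mathcal V$.
Distinct indices $x,y$ are \textbf{neighbors} if $K_{xy}\ne0$, and $K$ is
\textbf{connected} if the resulting graph is. We write $K[A,B]$ for the block
with rows $A$ and columns $B$, and $K[A]:=K[A,A]$. Let $\operatorname{rk}(A)$ be
the rank of $K[A,\mathcal V\setminus A]$. A \textbf{cut} is a set $A$ with
$\operatorname{rk}(A)\le1$ such that both $A$ and $\mathcal V\setminus A$ have
at least two points.

We use two known facts about finite matrices. The first is the following case of
Loewy's theorem \cite{Loewy}; see also \cite[Section 1]{CGGR}. \emph{If $K$ has
order at least four, is connected and has no cut, then every matrix with the
same principal minors is $DKD^{-1}$ or $DK^{\mathsf T}D^{-1}$ for an invertible
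diagonal matrix $D$.} The second is submodularity \cite[Lemma 4.3]{CGGR}:
\begin{equation}\label{eq:submod}
\operatorname{rk}(A\cap B)+\operatorname{rk}(A\cup B)
\le\operatorname{rk}(A)+\operatorname{rk}(B).
\end{equation}
It extends to countable $\mathcal V$ by monotone limits.

\begin{lemma}\label{lem:loewy}
Let $K,K'$ be Hermitian matrices on a countably infinite set $\mathcal V$, with
the same finite principal minors. If $K$ is connected and has no cut, then
$K'=DKD^*$ or $K'=D\overline KD^*$ for a unitary diagonal matrix $D$.
\end{lemma}
\begin{proof}
Let $F_0$ be a finite connected set with at least four points. Call a finite
connected set $F\supset F_0$ admissible if no cut of $K[F]$ has two points of
$F_0$ on each side. Admissible sets exist. Otherwise there would be finite
connected sets increasing to $\mathcal V$, each with such a cut, and a pointwise
limit of these cuts would be a cut of $K$.

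Let $F$ be admissible and of minimal size. Suppose that $K[F]$ has a cut
$F=A\sqcup B$, where we may assume $|B\cap F_0|\le1$. Choose $b\in B$ with a
neighbor in $A$. If $B$ meets $F_0$, we take $b\in F_0$, which is possible
because $F_0$ is connected. Every column of $K[A,B]$ is a multiple of the column
$b$. Hence $F':=A\cup\{b\}$ is connected, and it contains $F_0$. For the same
reason, if $C\subset A$, the blocks $K[C,F'\setminus C]$ and $K[C,F\setminus C]$
have the same rank. So $F'$ is admissible and smaller than $F$, a contradiction.

Loewy's theorem therefore applies to $K[F]$. The minors of order at most two
give $|K_{xy}|=|K'_{xy}|$, so by connectedness the diagonal matrix can be taken
unitary. This proves the assertion on $F_0$. Let $F_0$ increase to $\mathcal V$,
and pass to a subsequence along which the same alternative holds and the
diagonal entries converge.
\end{proof}

\subsection{Cuts of a Toeplitz matrix}
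The manipulation of overlapping cuts in the next proof comes from Cunningham's
theory of split decompositions \cite{Cunningham}.

\begin{lemma}\label{lem:cuts}
Let $T=(r(j-k))_{j,k\in\Z}$ be Hermitian and connected, with $r$ Ces\`aro null.
Then every cut of $T$ is a half-line.
\end{lemma}
\begin{proof}
A cut of $T$ is also a cut of the matrix of moduli. So we may assume that $r$ is
nonnegative and even. The family $\mathcal C:=\{A:\operatorname{rk}(A)\le1\}$ is
closed under translations, complements and pointwise limits. Connectedness gives
$\operatorname{rk}\ge1$ on nonempty proper subsets of $\Z$. So by
\eqref{eq:submod}, for $A,B\in\mathcal C$,
\begin{equation}\label{eq:closure}
A\cap B\in\mathcal C\ \text{ if }A\cup B\ne\Z,\qquad
A\setminus B\in\mathcal C\ \text{ if }B\not\subset A .
\end{equation}

\emph{Step 1: no set $\{0,d\}$ with $d\ge1$ belongs to $\mathcal C$.}
Otherwise the functions $r(k)$ and $r(k-d)$ of $k\notin\{0,d\}$ are linearly
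dependent. They are nonnegative and are exchanged by $k\mapsto d-k$, so they are
equal. Thus $r$ has period $d$ on the positive integers. Being Ces\`aro null, it
vanishes there, which contradicts connectedness.

\emph{Step 2: a member of $\mathcal C$ of density zero has at most one point.}
Otherwise some such member contains $0$ and a point $d\ge1$. Let $L$ be the
intersection of all the members of density zero that contain $0$ and $d$.
Countably many of them have the same intersection, so $L\in\mathcal C$ by
\eqref{eq:closure}. If $x$ and $x+d$ belong to $L$, minimality gives
$L\subset L-x$. Then $L$ contains $0,x,2x,\dots$, which forces $x=0$. Hence
\[
L\cap(L-d)=\{0\},\qquad L\cap(L+d)=\{d\}.
\]
By \eqref{eq:closure}, the sets $L\setminus\{0\}$, $L\setminus\{d\}$ and
$P:=L\setminus\{0,d\}$ belong to $\mathcal C$. So does $Q:=\Z\setminus L$. By
Step 1, $P$ is nonempty. Choose $x\in P$ with a neighbor outside $P$, and
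$y\in Q$ with a neighbor outside $Q$. Every column of $T[\{0,d\},P\cup Q]$ is
then a multiple of the column $x$ or of the column $y$. The rank conditions for
$L\setminus\{0\}$ and $L\setminus\{d\}$, together with the symmetry of $T$, give
\[
T_{0x}T_{dy}=T_{xy}T_{0d}=T_{dx}T_{0y}.
\]
So these two columns are linearly dependent and $\{0,d\}\in\mathcal C$, contrary
to Step 1.

\emph{Step 3.} Let $A$ be a cut. For $s\ne0$ with $r(s)>0$, let
$A_s:=\{x\in A:x+s\notin A\}$. If $x$ and $x+h$ belong to $A_s$, the rank
condition gives
\[
r(s)^2=r(s+h)\,r(s-h).
\]
Since $r$ is Ces\`aro null, the integers $h$ with this property have density
zero. So $A_s$ and $A_{-s}$ have density zero, and hence so does the symmetric
difference of $A$ and $A+s$. The integers $s$ under consideration generate $\Z$,
so the last statement also holds for $s=\pm1$.

Suppose that $A$ is not a half-line. Then neither $A+1$ nor $A-1$ is contained
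in $A$. By \eqref{eq:closure} and Step 2, each of $A\setminus(A+1)$ and
$A\setminus(A-1)$ has at most one point. So the indicator of $A$ changes value
exactly twice, and $A$ or its complement is finite. This contradicts Step 2.
\end{proof}

For densities with values in $[0,1]$, the matrices in the next statement are the
kernels of the stationary determinantal processes of Lyons and Steif \cite{LS}.
We need arbitrary atomless measures, since $d\langle H\rangle$ may be singular.

\begin{proposition}\label{prop:toeplitz}
Let $\nu,\nu'$ be finite atomless positive measures on $\T$. If $(\hat\nu(j-k))$
and $(\hat\nu'(j-k))$ have the same principal minors, then $\nu'=g_*\nu$ for an
isometry $g$.
\end{proposition}
\begin{proof}
We have $\hat\nu(0)=\hat\nu'(0)$ and $|\hat\nu|=|\hat\nu'|$. If $\hat\nu$
vanishes away from zero, there is nothing to prove. Otherwise its support
generates a group $d\Z$ with $d\ge1$. The sequences $r(k):=\hat\nu(dk)$ and
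$r'(k):=\hat\nu'(dk)$ are Ces\`aro null and their Toeplitz matrices are
connected. It suffices to show that $r'(k)=\zeta^k\tilde r(k)$, where
$|\zeta|=1$ and $\tilde r$ is $r$ or $\bar r$.

If one of the two matrices has no cut, Lemma~\ref{lem:loewy} gives
$r'(j-k)=D_j\overline{D_k}\,\tilde r(j-k)$. The integers $s$ for which
$D_{k+s}\overline{D_k}$ does not depend on $k$ form a group containing the
support of $r$. This group is $\Z$, so $D_k=D_0\zeta^k$.

If both matrices have a cut, then by Lemma~\ref{lem:cuts} the matrix
$(r(j+k-1))_{j,k\ge1}$ has rank one. Hence $r(1)r(2k-1)=r(k)^2$ and
$r(1)r(k+1)=r(2)r(k)$ for $k\ge1$. So $r(1)\ne0$ and $r(k)=r(1)z^{k-1}$ for some
$z$ and all $k\ge1$. Likewise $r'(k)=r'(1)z'^{\,k-1}$. After multiplying each
sequence by a character, which changes no principal minor, we may assume
$r(1)=r'(1)>0$. Then $|z|=|z'|$, and the minor on $\{0,1,2\}$ gives
$\Re z=\Re z'$. Thus $z'$ is $z$ or $\bar z$.
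\end{proof}

\section{Differences of an independent set}\label{app:diff}
\begin{lemma}\label{lem:beltway}
Let $S\subset\T$ be independent and let $S'\subset\T$ satisfy $S'-S'=S-S$. Then
$S'=g(S)$ for an isometry $g$.
\end{lemma}
\begin{proof}
The case $|S|\le1$ is clear. Otherwise translate $S'$ so that it contains $0$.
Each nonzero point of $S'$ is $s-t$ for a unique pair $(s,t)$ of distinct points
of $S$. If $s-t$ and $s'-t'$ are two such points, then $s-t-s'+t'\in S-S$, and
independence forces $s=s'$ or $t=t'$. If any two pairs in a family share a
coordinate, then all the pairs share the same coordinate. Hence
$S'\subset s-S$ for some $s\in S$, or $S'\subset S-t$ for some $t\in S$. After
an isometry we thus have $S'\subset S$. Every nonzero difference of points of
$S$ has a unique representation and belongs to $S'-S'$, so $S'=S$.
\end{proof}

\end{document}
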